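\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Analysis of Least Squares Superposition Codes
with Bernoulli Dictionary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the error bound of Takeishi and
Takeuchi for sparse superposition codes on the additive white Gaussian noise
channel, with an unbiased Bernoulli dictionary, equal power allocation and
least squares decoding. Suppose that there are $L\geq2$ sections, that the rate
is below the capacity, and that the section size meets the condition of Joseph
and Barron. We show that their exponent for the Gaussian dictionary, decreased
by $1/L$, is valid for the Bernoulli dictionary. The earlier decrease is of
order $1/\sqrt L$ and is never less than $1/L$. The proof exchanges the random
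signs for Gaussian variables one at a time, using one inequality for $\cosh$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper concerns the error probability of sparse
superposition codes whose dictionary consists of random signs. We reprove the
main theorem of Takeishi and Takeuchi \cite{TT} by a simpler method, which also
gives a smaller correction term.

In these codes, due to Barron and Joseph, a codeword of length $n$ is the sum of
$L$ columns of a random matrix called the dictionary. Assume that the rate is
below the capacity, that the dictionary is large enough in the sense of
(\ref{avl}) below, and that decoding is by least squares. For Gaussian entries,
Joseph and Barron \cite{JB} bounded the probability that at least a given
fraction of the $L$ columns is decoded wrongly by
\[
2L\,e^{-nh},
\]
with an explicit $h>0$. They suggested that equiprobable signs might also
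suffice. Takeishi, Kawakita and Takeuchi \cite{TKT} confirmed this with the bound
\[
2L\,e^{-n(h-\iota(L))},
\]
where $\iota(L)=O(\sqrt{\ln L}/L^{1/4})$, and \cite{TT} reduced $\iota(L)$ to
$O(1/\sqrt L)$. Under the same assumptions we obtain
\[
2L\,e^{-n(h-1/L)}.
\]

The proof in \cite{TT} works with the distribution of a sum of signs. It bounds
binomial probabilities uniformly by a Gaussian density, and then converts sums
to integrals in dimensions one, two and three by the Euler--Maclaurin formula.
When fewer than $\sqrt L$ columns are decoded correctly, it needs a separate
computation from \cite{TKT}, and this is the origin of the order $1/\sqrt L$.
The later extension to binomial dictionaries \cite{TTbin} takes the same route.
For a survey, see \cite[Ch.~2]{VTB}.

We keep the decomposition of the error event from \cite{JB}, but we never
approximate the distribution of a sum. Every expectation to be bounded has the
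form $\E e^{q}$ with $q$ quadratic in the signs. Exchanging one sign for a
Gaussian variable costs a factor that is controlled by the coefficient of its
square in $q$, whatever the values of the other variables. That coefficient is
$O(1/L)$ and the cost is $e^{O(1/L^2)}$, so $nL$ signs cost $e^{O(n/L)}$.
This observation replaces all three steps above.

Exchanging variables one at a time is Lindeberg's method \cite{Lin}; see
\cite{KM} for other uses in communications. One of our three applications,
(\ref{m3}), amounts to a pointwise Gaussian bound on the density of a sum of
signs plus Gaussian noise. Bounds of this type appear in \cite{TKT,TT} and, for a
different purpose, in \cite[Lemma~2.6]{Zh}. No result of these papers is assumed
here. We do not treat computationally efficient decoders.

Section \ref{sec:codes} describes the codes and the known bounds.
Section \ref{sec:main} states and proves the main theorem, apart from two
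elementary lemmas, which are proved in Section \ref{sec:lemmas}.

\section{Sparse superposition codes}
\label{sec:codes}

This section fixes the notation. All rates are in nats, and $\|\cdot\|$ is the
Euclidean norm.

\subsection{Problem setting}

A codeword $c\in\mathbb R^n$ is received as $Y=c+\epsilon$, where the
coordinates of $\epsilon$ are independent $N(0,\sigma^2)$ variables. With
average power $P>0$, the signal-to-noise ratio is $v=P/\sigma^2$ and the
capacity is $C=\frac12\ln(1+v)$. After rescaling, we may and do assume
$\sigma^2=1$ and $P=v$.

\subsection{Coding}

The dictionary $X$ is an $n\times LM$ matrix, independent of the noise and the
message, whose columns are grouped into $L\geq2$ sections of size $M=L^a\geq2$.
Let $\mathcal B$ be the set of vectors in $\{0,1\}^{LM}$ with exactly one $1$ in
each section. A message $\beta\in\mathcal B$ is sent as $X\beta$, so the rate $R$
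satisfies
\[
nR=L\ln M=aL\ln L .
\]
The entries of $X$ are independent. The dictionary is called \emph{Gaussian} if
they are $N(0,v/L)$, and \emph{Bernoulli} if they are $\pm\sqrt{v/L}$ with equal
probabilities.

\subsection{Decoding}

The least squares decoder returns a minimizer $\hat\beta$ of $\|Y-X\beta\|$ over
$\mathcal B$, with ties broken arbitrarily. Let $\beta^*$ be the message sent,
and let $E_l$ be the event that $\hat\beta$ and $\beta^*$ differ in exactly $l$
sections. For $0<\alpha_0\leq1$, put
\[
\mathcal E_{\alpha_0}=\bigcup_{\alpha_0L\leq l\leq L}E_l,
\qquad
\Pr[\mathcal E_{\alpha_0}]=e^{-nE(\alpha_0,R)},
\]
where the second equation defines $E(\alpha_0,R)$. Probabilities are taken over
$X$ and $\epsilon$. Our bounds hold for each fixed $\beta^*$, and hence for a
uniformly distributed message.

\subsection{Performance}

For $0<\alpha\leq1$, let $C_\alpha=\frac12\ln(1+\alpha v)$,
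$\delta_\alpha=C_\alpha-\alpha C$, and
\[
s_0(\alpha)=\frac{\alpha v}{1+\alpha v},\qquad
s_1(\alpha)=\frac{\alpha(1-\alpha)v}{1+\alpha v},\qquad
s_2(\alpha)=\frac{\alpha^2v}{1+\alpha^2v}.
\]
We omit the argument $\alpha$ when it is clear. For real $x$ and $0\leq s<1$,
define
\[
D_1(x,s)=\max_{0\leq\lambda\leq1}
\Bigl\{\lambda x+\frac12\ln(1-\lambda^2s)\Bigr\}.
\]
For $s>0$, let $D(x,s)$ be the maximum of the same expression over
$0\leq\lambda<1/\sqrt s$. The condition on the section size is
\begin{equation}\label{avl}
a\geq a_{v,L}=\max_{1\leq l\leq L-1}
\frac{R\ln\binom Ll}{D_1(\delta_{l/L},s_1(l/L))\,L\ln L}.
\end{equation}
Since $nR=aL\ln L$, it says that
\begin{equation}\label{size}
\ln\binom Ll\leq nD_1(\delta_{l/L},s_1(l/L))\qquad(1\leq l\leq L),
\end{equation}
both sides being zero for $l=L$. Finally, let $g(x)=\sqrt{1+4x^2}-1$ and
\[
w_v=\frac{v}{4(1+v)^2\sqrt{1+v^3/(4(1+v))}},\qquad
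h(\alpha,\Delta)=\min\Bigl\{\alpha w_v\Delta,\
\frac14g\Bigl(\frac{\Delta}{2\sqrt v}\Bigr)\Bigr\}.
\]
The next two results, \cite[Proposition~1]{JB} and \cite[Theorem~3]{TT}, are
quoted only for comparison.

\begin{thm}[Joseph and Barron]\label{thm:JB}
For the Gaussian dictionary with $a\geq a_{v,L}$ and $R<C$,
\[
E(\alpha_0,R)\geq h(\alpha_0,C-R)-\frac{\ln(2L)}n .
\]
\end{thm}

\begin{thm}[Takeishi and Takeuchi]\label{thm:TT}
For the Bernoulli dictionary with $a\geq a_{v,L}$ and $R<C$,
\[
E(\alpha_0,R)\geq h(\alpha_0,C-R)-\frac{\ln(2L)}n-\iota(L).
\]
\end{thm}

The term $\iota(L)$ is built from five quantities $\iota_1,\dots,\iota_5$ defined
in \cite[Lemma~4]{TT}. Their definition gives at once
$\iota(L)\geq\iota_1\geq\ln(1+\iota_5)$ and $1+\iota_5\geq(1-1/\sqrt L)^{-1/2}$.
For $0<x<1$ we have
$-\frac12\ln(1-x)=\operatorname{artanh}\frac{x}{2-x}\geq\frac{x}{2-x}\geq x^2$.
Therefore
\begin{equation}\label{iota}
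\iota(L)\geq1/L\qquad\text{for all }L\geq2,\ v>0,\ 0<\alpha_0\leq1 .
\end{equation}

\section{Main results}
\label{sec:main}

We now state the theorem, followed by the three lemmas on which it rests.

\begin{thm}\label{thm:main}
Let the dictionary be Bernoulli, with $L\geq2$, $a\geq a_{v,L}$ and $0<R<C$.
Then, for $0<\alpha_0\leq1$, least squares decoding satisfies
\[
E(\alpha_0,R)\geq h(\alpha_0,C-R)-\frac{\ln(2L)}n-\frac1L .
\]
\end{thm}

\emph{Remark:} By (\ref{iota}), this contains Theorem \ref{thm:TT} for all values
of the parameters. The resulting bound on $\Pr[\mathcal E_{\alpha_0}]$ exceeds that
of Theorem \ref{thm:JB} by the factor $e^{n/L}=L^{a/R}$, which is polynomial in
$L$ for fixed $a$ and $R$.

The probabilistic part of the proof is the following bound on $\Pr[E_l]$.

\begin{lem}\label{lem:El}
Let the dictionary be Bernoulli, let $1\leq l\leq L$, and put $\alpha=l/L$ and
$\Delta_\alpha=C_\alpha-\alpha R-\alpha v^2/L$. Then, for every $t\geq0$,
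\begin{equation}\label{split}
\Pr[E_l]\leq\binom Ll e^{-nD_1(\Delta_\alpha-t,\,s_1)}
+e^{-n(D(t,s_2)-1/(2L))}.
\end{equation}
Moreover,
\begin{equation}\label{plain}
\Pr[E_l]\leq\binom Ll e^{-nD_1(\Delta_\alpha,\,s_0)}.
\end{equation}
\end{lem}

\emph{Remark:} Without the terms $\alpha v^2/L$ and $1/(2L)$, these are the
Gaussian bounds of \cite[Lemmas~4 and~3]{JB}. Versions with other correction
terms are \cite[Lemma~4]{TT} and \cite[Lemma~7]{TTbin}.

The Bernoulli distribution enters only through the next lemma.

\begin{lem}\label{lem:swap}
Let $\xi_1,\dots,\xi_m$ be independent equiprobable signs and $G_1,\dots,G_m$
independent $N(0,1)$ variables. Let $q$ be a real polynomial of degree at most
two in $x_1,\dots,x_m$, in which the coefficient of $x_j^2$ is at least $-u_j/2$,
where $u_j\geq0$. Then
\[
\E e^{q(\xi_1,\dots,\xi_m)}\leq
\exp\Bigl\{\frac12\sum_{j=1}^mu_j^2\Bigr\}\,\E e^{q(G_1,\dots,G_m)},
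\]
where the right side may be infinite.
\end{lem}

The last lemma collects some calculus needed to reach the explicit function $h$.

\begin{lem}\label{lem:calc}
Let $r=1/2-C/v$ and $0<\alpha\leq1$. Then
\begin{equation}\label{rdelta}
\frac{v}{4(1+2v/3)}\leq r<\frac12,\qquad
\frac{\alpha(1-\alpha)vr}{1+2\alpha v/3}\leq\delta_\alpha\leq\alpha(1-\alpha)vr .
\end{equation}
Further, for $x\geq0$,
\begin{align}
D_1(\delta_\alpha+x,s_1)&\geq D_1(\delta_\alpha,s_1)+rx,\label{tangent}\\
D(x,s_2)&\geq\tfrac14\,g(x/\sqrt{s_2}).\label{Dg}
\end{align}
\end{lem}

We shall also use two standard Gaussian integrals. For $G\sim N(0,1)$ and $u>-1$,
completing the square gives
\begin{equation}\label{gauss1}
\E e^{bG-uG^2/2}=(1+u)^{-1/2}e^{b^2/(2(1+u))}.
\end{equation}
If $Z_1,Z_2$ are jointly Gaussian $N(0,1)$ variables with squared correlation
$1-s$, then
\begin{equation}\label{gauss2}
\E e^{\lambda(Z_1^2-Z_2^2)/2}=(1-\lambda^2s)^{-1/2}\qquad(\lambda^2s<1).
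\end{equation}
Indeed, $Z_1+Z_2$ and $Z_1-Z_2$ are independent, so $(Z_1^2-Z_2^2)/2$ has the law
of $\sqrt s\,G_1G_2$, and (\ref{gauss1}) can be applied twice.

\subsection{Proof of Lemma \ref{lem:El}}

We prove both bounds together. Take $(\gamma,s)=(\alpha,s_1)$ for (\ref{split}),
and $(\gamma,s)=(0,s_0)$ with $t=0$ for (\ref{plain}).

Let $W=X\beta^*$. For a set $J$ of $l$ sections, let $U_J$ be the sum of the
columns sent in these sections. A message that differs from $\beta^*$ exactly in
$J$ has the codeword $W-U_J+U'$, where $U'$ is a sum of $l$ columns that were not
sent. For each $J$ there are $(M-1)^l\leq e^{n\alpha R}$ choices of these
columns, and $\sum_{U'}$ denotes the sum over these choices. Following \cite{JB},
consider
\[
Q_0=\frac{\|\epsilon\|^2}2,\quad
Q_1=\frac{\|\epsilon+\gamma W\|^2}{2(1+\gamma^2v)},\quad
Q_2=\frac{\|\epsilon+U_J\|^2}{2(1+\alpha v)},\quad
Q_3=\frac{\|\epsilon+U_J-U'\|^2}2 .
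\]
On $E_l$ we have $Q_3\leq Q_0$ for some $(J,U')$. Then either $Q_0-Q_1>nt$, or
$Q_1+nt-Q_3\geq0$ for this pair. Hence, as in Gallager's method \cite{Gal}, for
$0\leq\lambda\leq1$,
\begin{equation}\label{union}
\Pr[E_l]\leq\Pr[Q_0-Q_1>nt]
+\sum_J\E\Bigl[e^{\lambda(Q_1-Q_2+nt)}
\Bigl(\sum_{U'}e^{Q_2-Q_3}\Bigr)^{\lambda}\Bigr].
\end{equation}

Write each entry of $X$ as $\sqrt{v/L}$ times a sign. For fixed $\epsilon$, the
formulas for $Q_0,\dots,Q_3$ are polynomials of degree at most two in these
signs, regarded as real variables. We apply Lemma \ref{lem:swap} three times,
always conditionally on $\epsilon$.

First, condition also on the columns sent, and write $\E'$ for the conditional
expectation. In $Q_2-Q_3$, each of the $nl$ signs of $U'$ admits $u_j=v/L$. For
Gaussian $U'$, (\ref{gauss1}) applied to each coordinate gives
$\E'e^{-Q_3}=e^{-nC_\alpha-Q_2}$. Thus
\begin{equation}\label{m3}
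\E'e^{Q_2-Q_3}\leq e^{n\alpha v^2/(2L)}\,e^{-nC_\alpha}.
\end{equation}

Second, consider $\lambda(Q_1-Q_2)$. The squares have nonnegative coefficients
in $Q_1$. So we may take $u_j=\lambda v/L$ for the $nl$ signs of $U_J$, and
$u_j=0$ for the other signs of $W$. For Gaussian entries, the $i$th coordinates
of $\epsilon+\gamma W$ and $\epsilon+U_J$ have variances $1+\gamma^2v$ and
$1+\alpha v$, and covariance $1+\alpha\gamma v=1+\gamma^2v$. Their squared
correlation is $(1+\gamma^2v)/(1+\alpha v)=1-s$. By (\ref{gauss2}) and
$\lambda^2\leq\lambda$,
\begin{equation}\label{m2}
\E e^{\lambda(Q_1-Q_2)}\leq e^{n\lambda\alpha v^2/(2L)}(1-\lambda^2s)^{-n/2}.
\end{equation}
Apply Jensen's inequality $\E'[F^\lambda]\leq(\E'F)^\lambda$ to the inner sum in
(\ref{union}), and then use (\ref{m3}) and (\ref{m2}). The sum over $J$ is at most
\[
\binom Ll e^{-n\lambda(\Delta_\alpha-t)}(1-\lambda^2s)^{-n/2},
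\]
whose minimum over $\lambda$ is $\binom Ll e^{-nD_1(\Delta_\alpha-t,s)}$.
When $\gamma=t=0$, we have $Q_1=Q_0$ and the first term of (\ref{union})
vanishes. This proves (\ref{plain}).

Third, let $\gamma=\alpha$ and $0\leq\mu<1/\sqrt{s_2}$. In $\mu(Q_0-Q_1)$, each of
the $nL$ signs of $W$ admits $u_j=\mu s_2/L\leq1/L$. For Gaussian entries, the
$i$th coordinates of $\epsilon$ and $\epsilon+\alpha W$ have squared correlation
$1-s_2$. By Markov's inequality and (\ref{gauss2}),
\[
\Pr[Q_0-Q_1>nt]\leq e^{-n\mu t}\,\E e^{\mu(Q_0-Q_1)}
\leq e^{-n\mu t}\,e^{n/(2L)}(1-\mu^2s_2)^{-n/2}.
\]
Minimizing over $\mu$ proves (\ref{split}).\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{thm:main}}

It remains to choose the parameters in Lemma \ref{lem:El}. Put $\Delta=C-R$ and
$h_0=h(\alpha_0,\Delta)$. We may assume $h_0>1/L$, since otherwise the claim
follows from $E(\alpha_0,R)\geq0$. As there are at most $L$ values of $l$, it
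suffices to show
\begin{equation}\label{goal}
\Pr[E_l]\leq2e^{-n(h_0-1/L)}\qquad\text{whenever }\alpha=l/L\geq\alpha_0 .
\end{equation}
Dropping either summand under the square root in $w_v$ gives
\begin{equation}\label{wv}
w_v\leq\frac{v}{4(1+v)^2}\leq\min\Bigl\{r,\frac1{16}\Bigr\},
\qquad w_v\leq\frac1{2v^2},
\end{equation}
where the comparison with $r$ uses (\ref{rdelta}).

\emph{Case (i): $\alpha r\Delta/2\geq h_0$.}
We use (\ref{split}) with $t=\alpha\Delta/2$. Since $s_2\leq\alpha^2v$,
(\ref{Dg}) gives $D(t,s_2)\geq\frac14g(\Delta/(2\sqrt v))\geq h_0$. Next,
$\Delta_\alpha-t=\delta_\alpha+x$, where
\[
x=\frac{\alpha\Delta}2\Bigl(1-\frac{2v^2}{L\Delta}\Bigr)
\geq\frac{\alpha\Delta}2\Bigl(1-\frac1{Lh_0}\Bigr)>0,
\]
because $h_0\leq w_v\Delta\leq\Delta/(2v^2)$. Hence $rx\geq h_0-1/L$. By
(\ref{tangent}) and (\ref{size}), the first term of (\ref{split}) is at most
$e^{-nrx}$. Both terms are thus at most $e^{-n(h_0-1/L)}$, and (\ref{goal}) holds.

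\emph{Case (ii): $\alpha r\Delta/2<h_0$.}
In this case
\[
v<\frac34,\qquad z:=\frac{\Delta}{vr}>4\alpha,\qquad l>32 .
\]
Indeed, $h_0\leq\alpha w_v\Delta$ gives $r<2w_v$. By (\ref{rdelta}) and (\ref{wv}),
this forces $(1+v)^2<2(1+2v/3)$, and so $v<3/4$. The bound on $z$ follows from
$h_0\leq\Delta^2/(8v)$, which holds since $g(y)\leq2y^2$. The bound on $l$
follows from $1/L<h_0\leq\alpha w_vC\leq\alpha/32$, since $C\leq v/2<1/2$.

We use (\ref{plain}), choosing $\lambda=(C_\alpha-\alpha R)/(\alpha v)\in[0,1/2]$
in $D_1$. Note that $\lambda\alpha v^2/L\leq1/L$ and
$\ln(1-\lambda^2s_0)\geq-\lambda^2s_0/(1-s_0)=-\lambda^2\alpha v$. Also, by
(\ref{rdelta}) and $v<3/4$,
\[
C_\alpha-\alpha R=\delta_\alpha+\alpha\Delta\geq\alpha vr(1+z-3\alpha/2).
\]
Put $\theta=3\alpha-25\alpha^2/4$. Expanding the square and using
$z-3\alpha/2>5\alpha/2$, we obtain
\begin{equation}\label{low}
D_1(\Delta_\alpha,s_0)+\frac1L
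\geq\frac{(C_\alpha-\alpha R)^2}{2\alpha v}
\geq\frac{\alpha vr^2}2(2z+1-\theta)
=\alpha r\Delta+(1-\theta)\frac{\alpha vr^2}2 .
\end{equation}

The last term pays for the binomial coefficient. To see this, use (\ref{size})
for a single section, together with $D_1(y,s)\leq y^2/(2s)$ and (\ref{rdelta}):
\[
\ln L\leq\frac{nvr^2}{2L}\Bigl(1-\frac1L\Bigr)\Bigl(1+\frac vL\Bigr)
\leq\frac{nvr^2}{2L}.
\]
Since $\theta\leq\min\{9/25,3\alpha\}$ and $l>32$, we also have
\[
\theta\ln L=\theta\ln l+\theta\ln\frac1\alpha
\leq\frac9{25}\ln l+\frac3e\leq\ln l-1 .
\]
Consequently
\[
\ln\binom Ll\leq l\ln\frac{eL}l\leq(1-\theta)\,l\ln L
\leq n(1-\theta)\frac{\alpha vr^2}2 .
\]
With (\ref{plain}) and (\ref{low}), this gives
$\Pr[E_l]\leq e^{-n(\alpha r\Delta-1/L)}$. Since
$\alpha r\Delta\geq\alpha w_v\Delta\geq h_0$, (\ref{goal}) follows.
\hfill$\blacksquare$

\emph{Remark:} Case (ii) and the bound (\ref{plain}) serve only to obtain the
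exact constant $w_v$ of Theorem \ref{thm:TT} at low signal-to-noise ratio.
Case (i) alone covers all $v\geq3/4$, and it covers all $v>0$ if $w_v$ is
replaced by $w_v/2$ in $h$.

\section{Proofs of lemmas}
\label{sec:lemmas}

This section supplies the two proofs postponed from Section \ref{sec:main}.

\subsection{Proof of Lemma \ref{lem:swap}}

Fixing all variables except $x_j$ does not change the coefficient of $x_j^2$.
Hence, by Tonelli's theorem, we can replace $\xi_1,\dots,\xi_m$ by
$G_1,\dots,G_m$ one after another, and it suffices to treat $m=1$.

Let $q(x)=bx-ux^2/2$ with $u\leq u_1$; a constant term is irrelevant. If
$u\leq-1$, the Gaussian expectation is infinite. Otherwise (\ref{gauss1}) gives
\begin{equation}\label{ratio}
\ln\frac{\E e^{q(\xi_1)}}{\E e^{q(G_1)}}
=\Bigl[\ln\cosh b-\frac{b^2}{2(1+u)}\Bigr]-\frac{u-\ln(1+u)}2 .
\end{equation}
For $-1<u\leq0$ this is at most zero, since $\ln\cosh b\leq b^2/2$ and
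$\ln(1+u)\leq u$.

Let $u>0$. For $y>0$, comparison of power series gives the familiar bound
$\sinh y\leq ye^{y^2/6}$. Hence
\[
\coth^2y=1+\frac1{\sinh^2y}\geq1+\frac{1-y^2/3}{y^2},
\qquad\text{that is,}\qquad
\tanh y\leq\frac{y}{\sqrt{1+2y^2/3}} .
\]
Integrate from $0$ to $|b|$, and then use $2\sqrt A\leq(1+u)+A/(1+u)$:
\[
\ln\cosh b\leq\frac32\Bigl(\sqrt{1+2b^2/3}-1\Bigr)
\leq\frac{b^2}{2(1+u)}+\frac{3u^2}{4(1+u)} .
\]
Finally, $u-\ln(1+u)=\int_0^u\frac{y}{1+y}\,dy\geq\frac{u^2}{2(1+u)}$. Thus
(\ref{ratio}) is at most $\frac{u^2}{2(1+u)}\leq u_1^2/2$.\hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:calc}}

Clearly $r<1/2$. Let $V$ have density $2y/v^2$ on $[0,v]$, so that $\E V=2v/3$.
Then
\begin{align*}
vr&=\frac12\int_0^v\frac{y\,dy}{1+y}=\frac{v^2}4\,\E\frac1{1+V},\\
\delta_\alpha&=\frac12\int_0^v
\Bigl(\frac\alpha{1+\alpha y}-\frac\alpha{1+y}\Bigr)dy
=\alpha(1-\alpha)\frac{v^2}4\,\E\frac1{(1+V)(1+\alpha V)} .
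\end{align*}
The upper bound on $\delta_\alpha$ is immediate, and Jensen's inequality gives the
lower bound on $r$. Two decreasing functions of $V$ have nonnegative covariance,
so $\delta_\alpha\geq\alpha(1-\alpha)vr\,\E[(1+\alpha V)^{-1}]$. Jensen's
inequality now completes (\ref{rdelta}).

For (\ref{tangent}), consider the concave function
$f(\lambda)=\lambda\delta_\alpha+\frac12\ln(1-\lambda^2s_1)$ on $[0,1]$. By
(\ref{rdelta}) and $r^2<1/4$,
\[
f'(r)=\delta_\alpha-\frac{\alpha(1-\alpha)vr}{1+\alpha v-r^2\alpha(1-\alpha)v}
\geq0 .
\]
So $f$ has a maximizer $\lambda_0\in[r,1]$, and
$D_1(\delta_\alpha+x,s_1)\geq f(\lambda_0)+\lambda_0x
\geq D_1(\delta_\alpha,s_1)+rx$.

For (\ref{Dg}), write $x/\sqrt{s_2}=p/(1-p^2)$ with $0\leq p<1$, and take
$\lambda=p/\sqrt{s_2}$. Since $\ln(1-p^2)\geq-p^2/(1-p^2)$,
\[
D(x,s_2)\geq\frac{p^2}{1-p^2}+\frac12\ln(1-p^2)
\geq\frac{p^2}{2(1-p^2)}=\frac14\,g\Bigl(\frac p{1-p^2}\Bigr).
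\]
This is (\ref{Dg}).\hfill$\blacksquare$

\end{document}
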